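\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The cost of avoiding square roots in hyperparameter estimation for linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study empirical Bayes hyperparameter estimation when the data-misfit Hessian $H$ and the prior covariance $Q$ can be applied to vectors, but no factor or inverse of either is available. The difficult quantities are $\log\det(I+HQ)$ and $\tr(HQ)$. We assume exact arithmetic, unrestricted dimension, and known bounds $I\preceq Q\preceq\kappa I$. We prove that $\Theta(\kappa^{1/5})$ matrix-vector products are necessary and sufficient to estimate $\tr(HQ)$ to a fixed relative accuracy $\varepsilon\le1/2$, and that the number is $\Theta((\kappa/\varepsilon^2)^{1/5})$ throughout the range $\kappa^{-1/9}\le\varepsilon\le1/2$. Earlier methods give a bound of order $\kappa^{1/2}$. The lower bound covers all adaptive randomized algorithms. If the eigenvalues of $HQ$ are at most one, then at small fixed accuracy the order $\kappa^{1/5}$ is also optimal for the log-determinant, and for optimizing the marginal posterior over a prior variance in $[0,1]$. For the same problems, the cost of the maximum a posteriori estimate does not depend on $\kappa$.
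\end{abstract}

\section{Introduction}

In a linear inverse problem with Gaussian prior and noise, the hyperparameters are often chosen by maximizing their marginal posterior. Let $A$ be the forward operator, $R$ the noise covariance, $Q$ the prior covariance, and $H=A^\top R^{-1}A$. The objective function has two parts. One is a quadratic term, which costs as much as a maximum a posteriori (MAP) estimate of the unknowns. The other is $\log\det(I+HQ)$.

For many priors, matrix-vector products (matvecs) with $Q$ are fast, while $Q^{1/2}$ and $Q^{-1}$ are out of reach. This does not affect the MAP estimate. The generalized Golub--Kahan (genGK) bidiagonalization \cite{Arioli,CS} uses only matvecs with $A$, $A^\top$, $R^{-1}$ and $Q$, and it reproduces the iterates that square roots would give. Hall-Hooper, Saibaba, Chung and Miller \cite{HSCM} carried this approach over to the marginal posterior. The error of their low-rank approximation is controlled by the unresolved part of $\tr(HQ)$. To avoid square roots, they estimate this trace by applying Monte Carlo to the nonsymmetric matrix $HQ$. Their sample size grows with $\|HQ\|_F^2/\tr(HQ)^2$, which can be as large as the condition number $\kappa$ of $Q$, up to a constant. They close by calling for methods that depend less on low rank.

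This raises a basic question: is the square root dispensable for the log-determinant, as it is for the MAP estimate? With a factor of $Q$, a bounded number of matvecs gives $\tr(HQ)$ to fixed relative accuracy. Without one, the natural remedy is a polynomial approximation of $Q^{1/2}$, whose degree is of order $\kappa^{1/2}$. We show that the true cost is $\kappa^{1/5}$.

\paragraph{Overview of main contributions.} We assume throughout that $H\succeq0$, that $I\preceq Q\preceq\kappa I$ with $\kappa$ known, and that the dimension is unrestricted.
\begin{enumerate}
\item We give an estimator of $\tr(HQ)$ that reaches relative error $\varepsilon$ with
\[
O\Big((\kappa/\varepsilon^2)^{1/5}+\kappa^{1/8}\varepsilon^{-1}\sqrt{\log(2\kappa/\varepsilon)}\Big)
\]
matvecs. It never approximates a square root to relative accuracy.
\item We prove that every adaptive randomized algorithm needs $\Omega((\kappa/\varepsilon^2)^{1/5})$ matvecs when $\kappa^{-1/8}\le\varepsilon\le1/2$. The two bounds match up to constants for $\varepsilon\ge\kappa^{-1/9}$.
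\item Suppose that $HQ$ has eigenvalues at most one and trace at most $T\ge1$. We show that the minimax error of $k$ matvecs is of order
\[
T\min\Big\{1,\frac{\sqrt\kappa}{k^2\sqrt{T+k}}\Big\}
\]
for all $k$ between a constant and a small multiple of $(\kappa/\log\kappa)^{1/4}$.
\item When the eigenvalues of $HQ$ are at most one, we obtain the order $\Theta(\kappa^{1/5})$, at small fixed accuracy, for $\log\det(I+HQ)$ and for the empirical Bayes choice of a prior variance in $[0,1]$. With the operations that genGK uses, choosing one hyperparameter can therefore be polynomially harder than solving the inverse problem.
\end{enumerate}

\paragraph{Scope and other applications.} The lower bounds require that \emph{neither} matrix is factored. This is the setting of the trace estimator in \cite[Proposition 3.3]{HSCM}. It arises when $H$ is given by a Hessian-vector routine, or when correlated noise is given through matvecs with $R^{-1}$. If $R$ is diagonal, as in the experiments of \cite{HSCM}, one can work with the symmetric matrix $R^{-1/2}AQA^\top R^{-1/2}$, and our lower bounds do not apply. The upper bound applies to any two semidefinite matrices, provided one of them is definite with known spectral bounds. Examples are weighted A-optimal design criteria and the trace terms in variance component equations.

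\subsection{Related work}

Stein, Chen and Anitescu \cite{SCA} showed that a nonsymmetric trace estimator can inflate the Monte Carlo variance of the score by a factor of order $\kappa$, and that a symmetric factorization removes this factor. They left the choice between the two to the cost of the factorization. Square roots are used for the same purpose in \cite{MMB}. The later inverse problem methods \cite{CMSS,BCDS} apply Monte Carlo to a symmetric matrix in the data space, which requires matvecs with $R$ itself.

For a single semidefinite matrix, Hutch++ \cite{Hutch} attains relative error $\varepsilon$ with $O(1/\varepsilon)$ matvecs. Applied to $HQ$, its nuclear-norm guarantee gives $O(\sqrt\kappa/\varepsilon)$. We know of no earlier bound with a smaller power of $\kappa$. We take the idea of deflating before sampling from Hutch++ and its Nystr\"om variant \cite{PCK}.

Matvec lower bounds for a single matrix have been obtained from Schur complements of Wishart matrices \cite{BHSW} and by reduction to block Krylov methods \cite{Chewi,DEM}. We borrow the use of an exactly solvable ensemble and the gradual exposure of a random rotation from this literature. The block Krylov reduction grants the algorithm about $k^2$ vectors in exchange for $k$ matvecs. We avoid this loss by computing the exact law of what an adaptive algorithm observes. Our comparison of two laws through a second difference follows Pfister's proof of the Mermin--Wagner theorem \cite{Pfister}.

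\subsection{Outline of the paper}

Section~\ref{sec:setup} describes the objective function and the access model. Section~\ref{sec:upper} presents the estimator, with its cost and error. Section~\ref{sec:lower} states the optimality results and describes the hard problems. Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Background and Problem Setup}\label{sec:setup}

\subsection{Notation}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the semidefinite order. The orthogonal projector onto the range of $X$ is $\Pi_X$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We set
\[
H_Q=Q^{1/2}HQ^{1/2},\qquad \tau=\tr(HQ),\qquad \ell=\log\det(I+HQ).
\]
If $H_Q\preceq I$, then $\tau/2\le\ell\le\tau$.

\subsection{The marginal posterior}

Let $d=As+\eta$, with $\eta\sim\mathcal N(0,R)$ and $s\sim\mathcal N(0,\theta Q)$, and let $\theta$ have a flat hyperprior on $[0,1]$. Put $g=A^\top R^{-1}d$. By the Woodbury and Sylvester identities, the negative logarithm of the marginal posterior is, up to a constant,
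\begin{equation}\label{eq:F}
\F(\theta)=\tfrac12\log\det(I+\theta HQ)-\tfrac\theta2\,g^\top Q(I+\theta HQ)^{-1}g .
\end{equation}
If $H_Q\preceq I$, the condition number of $I+\theta H_Q$ is at most $2$. In that case genGK finds the MAP estimate and the quadratic term to relative accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps, whatever the value of $\kappa$. The MAP error is measured here in the $Q^{-1}$-norm.

\subsection{The access model}

An algorithm is given the dimension $n$ and a number $\kappa\ge1$ with $I\preceq Q\preceq\kappa I$. Any known two-sided bound on $Q$ takes this form after rescaling $H$ and $Q$. The algorithm may compute $Hx$ or $Qx$ for vectors $x$ chosen adaptively and at random. All other computation is exact and free. A guarantee must hold with probability at least $2/3$ for each admissible input, in every dimension.

Our lower bounds use only positive definite $H$. Taking $A=I$ and $R^{-1}=H$, they also hold for algorithms that have matvecs with $A$, $A^\top$, $R^{-1}$ and $Q$.

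\section{Efficient estimation without square roots}\label{sec:upper}

\subsection{Approximation by polynomial splitting}

The main idea is to write each matrix as an explicit sum of squares plus a small semidefinite remainder. Only the product of the two remainders then has to be sampled in nonsymmetric form.

Let $q\ge2$ be even, and let $\mathcal T_q$ be the Chebyshev polynomial of degree $q$. We use the Fej\'er-type polynomial
\[
e_q(x)=\frac{1-\mathcal T_q(1-2x)}{2q^2}.
\]
It is shown in Appendix~\ref{app:split} that there are real polynomials $p_1,p_2$, of degree at most $q/2$, such that
\begin{equation}\label{eq:poly}
x=p_1(x)^2+p_2(x)^2+e_q(x),\qquad 0\le e_q(x)\le\min\{x,q^{-2}\}\quad\text{for }x\in[0,1].
\end{equation}
For $h>0$ define
\[
P_i=\sqrt h\,p_i(H/h),\quad E=h\,e_q(H/h),\qquad S_i=\sqrt\kappa\,p_i(Q/\kappa),\quad F=\kappa\,e_q(Q/\kappa),
\]
and
\begin{equation}\label{eq:M}
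M(H,Q)=\sum_{i=1}^2P_iQP_i+\sum_{i=1}^2S_iES_i+EF .
\end{equation}
This matrix can be applied to a vector with $O(q)$ matvecs.

\begin{proposition}\label{prop:split}
We have $\tr M(H,Q)=\tau$. If $\|H\|\le h$, then
\[
\|M(H,Q)\|_F\le4\|H_Q\|_F+q^{-2}\sqrt{h\kappa\tau}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:split}.\end{proof}

We combine the splitting with two deflations. The first reduces $\|H\|$. The second reduces $\|H_Q\|$, using subspace iteration with $QH$.

\paragraph{Algorithm 1.} The inputs are an integer $k\ge3$ and a bound $\beta\ge\|H_Q\|$, where $\beta=\infty$ is allowed. Set
\[
L=\lceil\log(2\kappa k)\rceil,\quad p=\lfloor k/L\rfloor,\quad q=2\big\lceil\tfrac12\min\{k,\kappa^{1/4}\}\big\rceil,\quad n_{\rm mc}=\lceil k/q\rceil .
\]
All random vectors and matrices are independent and standard Gaussian.
\begin{enumerate}
\item Draw $\Omega_1\in\R^{n\times(2k-1)}$ and $\Omega_2\in\R^{n\times2p}$. Form $X=[\Omega_1,\ (QH)^L\Omega_2]$, omitting the second block if $p<4$.
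\item Form $H_1=HX(X^\top HX)^\dagger X^\top H$ in factored form and compute $\tr(H_1Q)$. Let $H_2=H-H_1$.
\item Let $\hat t$ be the average of $\omega^\top H\omega$ over $800$ vectors $\omega$. If $\hat t=0$, return $0$. Otherwise set $h=\min\{\beta,\,6600\,\hat t/k\}$.
\item Return $\hat\tau=\tr(H_1Q)+n_{\rm mc}^{-1}\sum_{j=1}^{n_{\rm mc}}\omega_j^\top M(H_2,Q)\,\omega_j$.
\end{enumerate}

\subsection{Computational cost and error analysis}

Steps 1 and 2 use $O(k+pL)$ matvecs, Step 3 uses a constant number, and Step 4 uses $O(qn_{\rm mc})$. The total is $O(k)$.

\begin{theorem}\label{thm:upper}
With probability at least $0.9$, the output of Algorithm 1 satisfies
\[
|\hat\tau-\tau|^2\le C\,\tau\min\Big\{\beta,\frac\tau k\Big\}\left(\frac{\kappa}{k^4}+L\min\Big\{1,\frac{\kappa^{1/4}}k\Big\}\right).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The leading term of the relative variance is $\kappa/k^5$. Deflating $H$ contributes one power of $k$, and each of the two splittings contributes two.

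The log-determinant reduces to a trace when $H_Q\preceq I$. For $y\in[0,1]$, the polynomial $\psi_m(y)=\frac12\sum_{i=0}^m\big(\frac{1-y}2\big)^i$ satisfies
\begin{equation}\label{eq:psi}
\psi_m(y)\ge0,\qquad 0\le(1+y)^{-1}-\psi_m(y)\le2^{-m}.
\end{equation}
Let $\widetilde H=\int_0^1H\psi_m(tQH)\,dt$. Since $H\psi_m(tQH)=H^{1/2}\psi_m(tH^{1/2}QH^{1/2})H^{1/2}$ and $\log(1+x)=\int_0^1x(1+tx)^{-1}dt$, we have
\begin{equation}\label{eq:logred}
0\preceq\widetilde H\preceq H,\qquad|\tr(\widetilde HQ)-\ell|\le2^{-m}\tau .
\end{equation}
One matvec with $\widetilde H$ costs $2m+1$ matvecs with $H$ and $Q$.

\section{Optimality}\label{sec:lower}

\subsection{Matching bounds}

For $T\ge1$, consider all pairs with $I\preceq Q\preceq\kappa I$, $0\preceq H_Q\preceq I$ and $\tau\le T$. Let $\mathrm{err}_k(\kappa,T)$ be the infimum of the absolute errors in $\tau$ that can be guaranteed on this class with $k$ matvecs. Define
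\[
\varepsilon_*=\frac{\sqrt\kappa}{k^2\sqrt{T+k}} .
\]

\begin{theorem}\label{thm:minimax}
If $k\ge C$, $\kappa\ge Ck^4$ and $T\ge1$, then
\[
c\,T\min\{1,\varepsilon_*\}\ \le\ \mathrm{err}_k(\kappa,T)\ \le\ C\,T\min\{1,\varepsilon_*\}\Big(1+\frac{k^4\log\kappa}\kappa\Big)^{1/2}.
\]
The lower bound also holds for the estimation of $\ell$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:minimax}.\end{proof}

The next result expresses these bounds in terms of relative error.

\begin{theorem}\label{thm:relative}
Let $0<\varepsilon\le1/2$.
\begin{enumerate}
\item[(a)] For all $H\succeq0$, the trace $\tau$ can be estimated to relative error $\varepsilon$ with
\[
C\Big((\kappa/\varepsilon^2)^{1/5}+\kappa^{1/8}\varepsilon^{-1}\sqrt{\log(2\kappa/\varepsilon)}\Big)
\]
matvecs. If $H_Q\preceq I$, the same holds for $\ell$, at $C\log(1/\varepsilon)$ times this cost.
\item[(b)] If $\varepsilon\ge\kappa^{-1/8}$, then estimating $\tau$ or $\ell$ to relative error $\varepsilon$ requires at least $c(\kappa/\varepsilon^2)^{1/5}$ matvecs, even when it is known that $H_Q\preceq I$.
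\end{enumerate}
In particular, the complexity of estimating $\tau$ is $\Theta((\kappa/\varepsilon^2)^{1/5})$ for $\kappa^{-1/9}\le\varepsilon\le1/2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:relative}.\end{proof}

\subsection{Consequences for hyperparameter estimation}

An optimizer does not have to evaluate the objective function, so it could conceivably avoid this cost. It cannot.

\begin{corollary}\label{cor:EB}
Fix $0<\varepsilon\le1/20$ and assume $H_Q\preceq I$. Suppose we are given an arbitrary data vector $d$ and matvecs with $A$, $A^\top$, $R^{-1}$ and $Q$. Finding $\hat\theta\in[0,1]$ with
\[
\F(\hat\theta)\le\min_{[0,1]}\F+\varepsilon\tau
\]
takes $\Theta(\kappa^{1/5})$ matvecs in the worst case. The constant in the upper bound depends on $\varepsilon$. The lower bound holds even for deciding whether $\F$ is strictly increasing or strictly decreasing on $[0,1]$, given that one of the two is true.
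\end{corollary}
\begin{proof}See Appendix~\ref{app:EB}.\end{proof}

\subsection{The hard problems}

Let $K$ be a standard Gaussian $(N+a)\times N$ matrix. Let $W=(K^\top K)^{-1}$, which is an inverse Wishart matrix, and let $\bar W=W\oplus0_r$. For $\gamma>0$ define the $n\times(N+r)$ matrices
\[
X_1=\begin{bmatrix}\bar W^{1/2}\\0\\\sqrt\gamma\,I\\0\end{bmatrix},\qquad
X_2=\begin{bmatrix}0\\\bar W^{1/2}\\\sqrt\gamma\,I\\0\end{bmatrix},
\]
in which the first three blocks are square. They satisfy
\begin{equation}\label{eq:XX}
X_1^\top X_1=X_2^\top X_2=\bar W+\gamma I,\qquad X_1^\top X_2=\gamma I .
\end{equation}
With an independent Haar orthogonal matrix $O$, put
\[
H^{(r)}=OX_1X_1^\top O^\top,\qquad Q^{(r)}=OX_2X_2^\top O^\top .
\]
The trace of the product is $(N+r)\gamma^2$, so every one of the $N+r$ directions contributes equally to it. However, the last $r$ directions are almost invisible to matvecs.

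\begin{proposition}\label{prop:hard}
There is an absolute constant $c_0>0$ with the following property. Suppose that $4\le k\le a$, $N\ge10^5ak$ and $\gamma(r+k)\sqrt N\le c_0$, and that $n$ is sufficiently large. Then, for every algorithm that uses $k$ matvecs, the laws of its output on $(H^{(r)},Q^{(r)})$ and on $(H^{(0)},Q^{(0)})$ are within total variation distance $0.1$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

To see the exponent, take $a\asymp k$, $r\asymp N\asymp k^2$ and $\gamma\asymp k^{-3}$. Then $\|W\|\lesssim1$, $\tr W\lesssim k$, and the trace of the product is of order $k^{-4}$. We may therefore add $k^{-5}I$ to $Q^{(r)}$ without changing that order. The resulting prior has a condition number of order at most $k^5$.

\section{Conclusions}\label{sec:concl}

When both $H$ and $Q$ are unfactored, avoiding square roots costs nothing for the MAP estimate and a factor of order $\kappa^{1/5}$ for the trace. For problems with $H_Q\preceq I$, the same factor applies to the log-determinant and to the choice of the prior variance. The optimal method combines low-rank approximation with Monte Carlo sampling, and it uses polynomials whose degree is far too low to approximate $Q^{1/2}$.

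Several questions remain. Our bounds do not match for $\varepsilon<\kappa^{-1/8}$, and we do not know whether the term $\kappa^{1/8}/\varepsilon$ is necessary there. We have not determined the optimal cost of the log-determinant when $\|H_Q\|$ is large, or the smallest dimension in which the lower bounds hold. We have also not optimized the constants or studied Algorithm 1 in floating point arithmetic.

\appendix

\section{Error analysis of the estimator}

We use the following published bounds. Let $K$ be a standard Gaussian $m\times N$ matrix. For $t\ge0$,
\begin{equation}\label{eq:gauss}
\Prob\{\|K\|>\sqrt m+\sqrt N+t\}\le e^{-t^2/2}.
\end{equation}
If $m=N+a$ with $a\ge4$, then $W=(K^\top K)^{-1}$ satisfies, for $t\ge1$,
\begin{equation}\label{eq:iw}
\Prob\{\tr W>12Nt^2/a\}\le4t^{-a},\qquad\Prob\{\|W\|>e^2(N+a)t^2/a^2\}\le t^{-a}.
\end{equation}
These follow from \cite[Propositions 10.1, 10.3 and 10.4]{HMT}.

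\subsection{Proof of Proposition~\ref{prop:split}}\label{app:split}

We first verify \eqref{eq:poly}. There are three cases.
\begin{itemize}
\item For $x=\sin^2t\in[0,1]$, we have $e_q(x)=\sin^2(qt)/q^2$, which lies in $[0,\min\{x,q^{-2}\}]$.
\item For $x=-\sinh^2t<0$, we have $e_q(x)=-\sinh^2(qt)/q^2\le x$.
\item For $x>1$, we have $\mathcal T_q(1-2x)\ge1$ because $q$ is even, so $e_q(x)\le0$.
\end{itemize}
Thus $x-e_q(x)$ is nonnegative on the whole real line. It is therefore a sum of two squares of polynomials of degree at most $q/2$.

It follows that $\sum_iP_i^2=H-E$ and $\sum_iS_i^2=Q-F$. Hence
\[
\tr M=\tr((H-E)Q)+\tr(E(Q-F))+\tr(EF)=\tau .
\]
Now assume $\|H\|\le h$. Then $P_i^2$ and $E$ lie between $0$ and $H$, while $S_i^2$ and $F$ lie between $0$ and $Q$. The Frobenius norm is monotone on semidefinite matrices, so
\begin{align*}
\|P_iQP_i\|_F&=\|Q^{1/2}P_i^2Q^{1/2}\|_F\le\|H_Q\|_F,\\
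\|S_iES_i\|_F&=\|E^{1/2}S_i^2E^{1/2}\|_F\le\|E^{1/2}QE^{1/2}\|_F=\|Q^{1/2}EQ^{1/2}\|_F\le\|H_Q\|_F .
\end{align*}
Finally, $\|EF\|_F^2\le\|E\|\,\|F\|\tr(EF)\le h\kappa\tau/q^4$. The triangle inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We have $H_2=H^{1/2}(I-\Pi_{H^{1/2}X})H^{1/2}$. Therefore $0\preceq H_2\preceq H$, and $H_2$ can only decrease when columns are added to $X$. If $n\le2k-1$, then $H_2=0$ and the output is exact, so we assume $n\ge2k$. Since $Q\succeq I$, we have $\tr H\le\tau$ and $\|H\|\le\beta$.

\emph{The first deflation.} By \cite[Corollary 2.3]{FTU}, the Nystr\"om residual from $2k-1$ Gaussian columns has expected norm at most
\[
3\lambda_k(H)+\frac{4e^2}k\sum_{j\ge k}\lambda_j(H)\le\frac{33\tr H}k .
\]
By Markov's inequality, $\|H_2\|\le3300\tr H/k$ with probability at least $0.99$. By Chebyshev's inequality, $|\hat t-\tr H|\le\frac12\tr H$ with probability at least $0.99$. On these two events,
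\begin{equation}\label{eq:h}
\|H_2\|\le h\le C\min\{\beta,\tau/k\}.
\end{equation}

\emph{The second deflation.} Let $B=Q^{1/2}H_2Q^{1/2}$. We claim that, with probability at least $0.98$,
\begin{equation}\label{eq:B}
\|B\|\le CL\tau/k .
\end{equation}
If $p<4$, this follows from $\|B\|\le\tau$. Otherwise, let $J=H^{1/2}Q^{1/2}$ and $\Psi=Q^{-1/2}\Omega_2$, so that
\[
H^{1/2}(QH)^L\Omega_2=(JJ^\top)^LJ\Psi .
\]
Let $\Pi$ project onto the range of this matrix. Then $\|B\|\le\|(I-\Pi)J\|^2$. Split the right singular vectors of $J$ as $[V_1,V_2]$, where $V_1$ contains the leading $p$, and let $\Sigma_2$ contain the remaining singular values. The deterministic bounds for subspace iteration \cite[Theorems 9.1 and 9.2]{HMT} state that
\[
\|(I-\Pi)J\|^{2(2L+1)}\le\|\Sigma_2\|^{2(2L+1)}+\|\Sigma_2^{2L+1}V_2^\top\Psi\,(V_1^\top\Psi)^\dagger\|^2 .
\]
Since $\|J\|_F^2=\tau$, we have $\|\Sigma_2\|^2\le\tau/p$. Since $Q^{-1}\preceq I$,
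\[
\E\|\Sigma_2^{2L+1}V_2^\top\Psi\|_F^2\le2p\,\tau(\tau/p)^{2L}.
\]
The columns of $V_1^\top\Psi$ have covariance at least $I/\kappa$, so \eqref{eq:iw} gives $\|(V_1^\top\Psi)^\dagger\|^2\le C\kappa/p$ with probability at least $0.99$. Together with Markov's inequality, these bounds give $\|B\|^{2L+1}\le C\kappa p\,(\tau/p)^{2L+1}$ with probability at least $0.98$. This proves \eqref{eq:B}, by the choice of $L$.

\emph{Sampling.} Condition on Steps 1--3, and assume \eqref{eq:h} and \eqref{eq:B}. Then
\[
\|B\|_F^2\le\tau\|B\|\le CL\tau\min\{\beta,\tau/k\}.
\]
For any square matrix $M$, the variable $\omega^\top M\omega$ has mean $\tr M$ and variance at most $2\|M\|_F^2$. By Proposition~\ref{prop:split}, $\hat\tau$ has conditional mean $\tau$ and conditional variance at most
\[
\frac C{n_{\rm mc}}\,\tau\min\{\beta,\tau/k\}\Big(L+\frac\kappa{q^4}\Big).
\]
We have $1/n_{\rm mc}\le C\min\{1,\kappa^{1/4}/k\}$ and $\kappa/q^4\le1+\kappa/k^4$. Chebyshev's inequality, with failure probability $0.05$, completes the proof. \qed

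\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

We first analyze an auxiliary experiment in which only inner products are observed. We then show that it can simulate any algorithm.

\subsection{An experiment with inner products}

Put $\nu=N+a$. Given $W$, let $\Xi\in\R^{N\times2k}$ have independent $\mathcal N(0,W)$ columns. Let $\Omega\in\R^{N\times k}$ be standard Gaussian and independent of $(W,\Xi)$. Starting from $U_0=[\Xi,\Omega]$, define for $t=1,\dots,k$
\[
v_t=U_{t-1}c_t,\qquad y_t=Wv_t,\qquad U_t=[U_{t-1},y_t].
\]
A \emph{strategy} is a measurable rule that chooses $c_t$ from a symmetric matrix shown to it. We require that $c_1,\dots,c_t$, padded with zeros, are linearly independent.

Fix a symmetric matrix $\Delta$ of order $2k$, and identify it with its extension by zeros. The matrix shown at step $t$ is $U_{t-1}^\top U_{t-1}+\Delta$. Let $\mathcal P_\Delta$ be the law of the final matrix $U_k^\top U_k+\Delta$.

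\begin{lemma}\label{lem:game}
If $k\le a$, $N\ge10^5ak$ and $N\|\Delta\|^2\le10^{-5}$, then $d_{\rm TV}(\mathcal P_\Delta,\mathcal P_0)\le0.07$ for every strategy.
\end{lemma}

The proof occupies the next three subsections. We collect the vectors $c_i$, $v_i$ and $y_i$ with $i\le t$ in matrices $\mathsf C_t$, $V_t$ and $Y_t$, and we drop the subscript when $t=k$. Thus $U=[\Xi,\Omega,Y]$ and $V=U\mathsf C$. We write $G=U^\top U$.

\subsection{The density of the Gram matrix}

Let $z_{p,\nu}=2^{p\nu/2}\Gamma_p(\nu/2)$, where $\Gamma_p$ is the multivariate gamma function. We use two standard facts \cite[Chapters 2 and 3]{Muirhead}. First, for $\Psi\succ0$ of order $p$,
\begin{equation}\label{eq:int}
\int_{Z\succ0}\det(Z)^{-(\nu+p+1)/2}e^{-\tr(\Psi Z^{-1})/2}\,dZ=z_{p,\nu}\det(\Psi)^{-\nu/2}.
\end{equation}
For $p=N$ and $\Psi=I$, the integrand is the unnormalized density of $W$. Second, the map $U\mapsto U^\top U$ carries Lebesgue measure on $\R^{N\times m}$ to
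\begin{equation}\label{eq:jac}
(2\pi)^{Nm/2}z_{m,N}^{-1}\det(G)^{(N-m-1)/2}\,dG .
\end{equation}

Because $W$ is symmetric, $y_t$ lies in the affine space defined by $V_{t-1}^\top y_t=Y_{t-1}^\top v_t$. On this space we use the measure
\begin{equation}\label{eq:ref}
\delta(V_{t-1}^\top y_t-Y_{t-1}^\top v_t)\,dy_t,
\end{equation}
which is surface measure divided by $\det(V_{t-1}^\top V_{t-1})^{1/2}$. In terms of the new Gram column $b=U_{t-1}^\top y_t$, the constraint is $\mathsf C_{t-1}^\top b=Y_{t-1}^\top U_{t-1}c_t$.

For a given strategy, we build a measure $\Lambda$ on symmetric matrices of order $4k$ in the same order. The leading block of order $3k$ has Lebesgue measure. At step $t$, the new column has the measure $\delta(\mathsf C_{t-1}^\top b-Y_{t-1}^\top U_{t-1}c_t)\,db$, and the new diagonal entry has Lebesgue measure. For given $\mathsf C$, the constraints do not involve the block $\Xi^\top\Xi$.

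\begin{lemma}\label{lem:density}
Under $\mathcal P_0$, the density of $G$ with respect to $\Lambda$ is $f_{\mathsf C}(G)$, where $\mathsf C$ is the choice that the strategy makes on $G$. Here
\begin{equation}\label{eq:density}
f_{\mathsf C}(G)=c_{N,\nu}\,\det(G)^{(N-4k-1)/2}\,D(G)^{-(\nu+3k)/2}\,\det(V^\top Y)^{(a-1)/2+2k}\,e^{-\phi(G)/2}
\end{equation}
if $G\succ0$ and $V^\top Y\succ0$, and $f_{\mathsf C}(G)=0$ otherwise, with
\[
D(G)=\det\begin{bmatrix}I+\Xi^\top\Xi&\Xi^\top Y\\Y^\top\Xi&Y^\top Y\end{bmatrix},\qquad
c_{N,\nu}=\frac{(2\pi)^{Nk/2}z_{N-k,\nu+3k}}{z_{N,\nu}\,z_{4k,N}},
\]
\[
\phi(G)=\tr(\Omega^\top\Omega)+\tr\big[(V^\top Y)^{-1}(V^\top V+V^\top\Xi\,\Xi^\top V)\big].
\]
All of these quantities are functions of $G$ and $\mathsf C$.
\end{lemma}

\begin{proof}
Put $\Psi=I+\Xi\Xi^\top$. The joint density of $(W,\Xi,\Omega)$ is
\[
(2\pi)^{-3Nk/2}z_{N,\nu}^{-1}\det(W)^{-(\nu+2k+N+1)/2}\exp\big(-\tfrac12\tr(\Psi W^{-1})-\tfrac12\tr(\Omega^\top\Omega)\big).
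\]
Each $v_t$ is a function of $U_{t-1}$. By induction, the law of $W$ given $U_t$ is therefore its law given $\Xi$ and $WV_t=Y_t$, with $V_t$ regarded as fixed. The successive conditional densities of the $y_t$ are thus the same as for a fixed $V$, and we may compute their product with $V$ fixed. The same induction shows that $U_t$ and $V_t$ have full column rank almost surely.

Orthonormalize the columns of $V$ in order, with normalizing factors $\rho_1,\dots,\rho_k$, and extend them to an orthonormal basis. Partition $W$ in this basis. With
\[
Z=W_{22}-W_{21}W_{11}^{-1}W_{12},\qquad J=\begin{bmatrix}-W_{11}^{-1}W_{12}\\I\end{bmatrix},
\]
we have $\det W=\det W_{11}\det Z$ and $W^{-1}=(W_{11}^{-1}\oplus0)+JZ^{-1}J^\top$. Integrating over $Z$ by \eqref{eq:int} leaves
\[
(2\pi)^{-3Nk/2}\,\frac{z_{N-k,\nu+3k}}{z_{N,\nu}}\,\det(W_{11})^{-(\nu+2k+N+1)/2}\det(J^\top\Psi J)^{-(\nu+3k)/2}e^{-\phi/2}.
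\]
Write $\rho=\det(V^\top V)=\prod_t\rho_t^2$. The range of $J$ is the orthogonal complement of the range of $Y$. Consequently
\[
\det W_{11}=\frac{\det(V^\top Y)}\rho,\qquad\det(J^\top J)=\frac{\rho\det(Y^\top Y)}{\det(V^\top Y)^2},
\]
\[
\det(J^\top\Psi J)=\det(J^\top J)\det\big(I+\Xi^\top(I-\Pi_Y)\Xi\big)=\frac{\rho\,D(G)}{\det(V^\top Y)^2}.
\]
The density therefore contains $\rho$ to the power $(N-k+1)/2$, and $\det(V^\top Y)$ to the power $(a-1)/2+2k$.

The product of the measures \eqref{eq:ref} equals Lebesgue measure on $(W_{11},W_{21})$ multiplied by
\[
\prod_{t=1}^k\frac{\rho_t^{N-t+1}}{\rho_1\cdots\rho_{t-1}}=\rho^{(N-k+1)/2}.
\]
When we pass to these measures, $\rho$ cancels, and the resulting density of $U$ depends only on $G$. The constraints also depend only on $G$. We may therefore apply \eqref{eq:jac} column by column, with $m=4k$, and this gives \eqref{eq:density}.
\end{proof}

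\subsection{A lower bound on the residual}

Let $S=\Xi^\top(I-\Pi_{[\Omega,Y]})\Xi$. Its inverse is the leading block of $G^{-1}$. The next lemma says that no strategy can make this residual small.

\begin{lemma}\label{lem:residual}
Under $\mathcal P_0$, every strategy satisfies $\E\log\det(I+S^{-1})\le72ak/N$.
\end{lemma}

\begin{proof}
Run the same strategy with $(N-2,\nu-2)$ in place of $(N,\nu)$. The number $a$, the measure $\Lambda$ and the support in \eqref{eq:density} are unchanged. Both densities integrate to one, so
\[
\E\,\frac{D(G)}{\det G}=\frac{c_{N,\nu}}{c_{N-2,\nu-2}}.
\]
The duplication formula gives $z_{p,\nu}/z_{p-2,\nu-2}=2^p\pi^{p-1}\Gamma(\nu-1)$. Also, $z_{m,N}/z_{m,N-2}=\prod_{i=0}^{m-1}(N-2-i)$. Hence
\[
\frac{c_{N,\nu}}{c_{N-2,\nu-2}}=\frac{\Gamma(\nu+3k-1)}{\Gamma(\nu-1)\prod_{i=0}^{4k-1}(N-2-i)}\le\frac{(\nu+3k)^{3k}}{(N-4k-1)^{4k}}.
\]
Taking Schur complements, we find
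\[
D(G)\ge\det(Y^\top Y)\det(I+S),\qquad\det G\le\det(Y^\top Y)\det(\Omega^\top\Omega)\det S .
\]
Thus $\det(I+S^{-1})\le\det(\Omega^\top\Omega)D(G)/\det G$. Hadamard's and Jensen's inequalities give $\E\log\det(\Omega^\top\Omega)\le k\log N$. A second use of Jensen's inequality yields
\[
\E\log\det(I+S^{-1})\le4k\log\frac{N+a+3k}{N-4k-1}\le\frac{4k(a+7k+1)}{N-4k-1}\le\frac{72ak}N. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:game}}

We compose the strategy with a translation by $\Delta/2$. It then suffices to compare $\mathcal P_{\Delta/2}$ with $\mathcal P_{-\Delta/2}$ for an arbitrary strategy.

In the experiment $\mathcal P_{\pm\Delta/2}$, the true Gram matrix follows Lemma~\ref{lem:density} for a translated strategy. The constraints that define $\Lambda$ do not involve the leading block. Hence the matrix $G$ that is shown has density $f_{\mathsf C}(G\mp\Delta/2)$ with respect to $\Lambda$, where $\mathsf C$ is the choice made on $G$. The Hellinger affinity $\mathcal A$ of the two laws therefore satisfies
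\[
\mathcal A\ge\E_{\mathcal P_0}e^{\mathcal D/2},\qquad
\mathcal D=\log\frac{f_{\mathsf C}(G+\Delta/2)\,f_{\mathsf C}(G-\Delta/2)}{f_{\mathsf C}(G)^2}.
\]
The same $\mathsf C$ appears in all three terms of $\mathcal D$.

By Lemma~\ref{lem:residual} and Markov's inequality, $\tr(S^{-1})\le e^{0.72}-1\le2$ with probability at least $0.999$. By \eqref{eq:gauss}, $\|W^{-1}\|\le9N$ with probability at least $0.999$. We work on both events and bound the contribution of each factor of \eqref{eq:density} to $\mathcal D$.
\begin{itemize}
\item Let $Z=\frac12S^{-1/2}\Delta S^{-1/2}$, so that $\|Z\|_F\le\|\Delta\|\le\frac12$. Then $G\pm\Delta/2\succ0$ and $\det(G\pm\Delta/2)=\det(G)\det(I\pm Z)$. The contribution is $\frac{N-4k-1}2\log\det(I-Z^2)\ge-N\|\Delta\|^2$.
\item The function $-\log D$ is convex, so its contribution is nonnegative.
\item The matrices $V^\top Y$ and $\Omega^\top\Omega$ do not change, and $V^\top V$ is affine in $G$. The matrix $\Xi^\top V$ changes by $\pm\frac12\Delta\mathsf C'$, where $\mathsf C'$ consists of the first $2k$ rows of $\mathsf C$. The contribution of $\phi$ is therefore
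\[
-\tfrac14\tr\big[\Delta\mathsf C'(V^\top Y)^{-1}\mathsf C'^\top\Delta\big].
\]
Let $\Phi$ consist of the first $2k$ columns of $UG^{-1}$. Then $\mathsf C'=\Phi^\top V$ and $\Phi^\top\Phi=S^{-1}$. Since $V(V^\top WV)^{-1}V^\top\preceq W^{-1}$, this contribution is at least $-\frac14\cdot9N\cdot2\|\Delta\|^2$.
\end{itemize}
In total, $\mathcal D\ge-6N\|\Delta\|^2$ with probability at least $0.998$. Hence $\mathcal A\ge0.9979$, and the total variation distance is at most $\sqrt{1-\mathcal A^2}\le0.07$. \qed

\subsection{Simulating an algorithm}

\emph{Removing the rotation.} Let $Z=[z_1,\dots,z_k]\in\R^{n\times k}$ be standard Gaussian. We expose $O$ gradually. At each stage it is known on a subspace $\mathcal S$, and it is uniformly distributed among its orthogonal extensions.

Suppose that query $t$ has a component outside $O\mathcal S$. The preimage of the direction of this component is uniform on the unit sphere of $\mathcal S^\perp$. We realize it as the normalized projection of $z_t$ onto $\mathcal S^\perp$ and enlarge $\mathcal S$. We then apply $X_1X_1^\top$ or $X_2X_2^\top$ to the preimage of the query, obtaining a vector $u_t$. If $u_t$ has a component outside $\mathcal S$, the image of its direction is uniform on the unit sphere of $(O\mathcal S)^\perp$. We draw that image using auxiliary randomness and enlarge $\mathcal S$ again.

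Thus $u_t$ is $X_1X_1^\top$ or $X_2X_2^\top$ applied to a combination of $z_1,\dots,z_t,u_1,\dots,u_{t-1}$. The coefficients, and everything that the algorithm sees, are determined by the inner products of the vectors produced so far and by the auxiliary randomness.

\emph{Reduction to the experiment.} Let $\Theta=[X_1^\top Z,\,X_2^\top Z]$, and write $u_t=X_1x_t$ or $u_t=X_2x_t$. By \eqref{eq:XX} and induction, $x_t$ is a combination, with known coefficients, of the columns of $\Theta$ and of $\bar Wx_1,\dots,\bar Wx_{t-1}$. Again by \eqref{eq:XX}, all the required inner products are determined by $Z^\top Z$ and the Gram matrix of
\begin{equation}\label{eq:list}
[\Theta,\ \bar Wx_1,\dots,\bar Wx_t].
\end{equation}
Partition the rows of $Z$ into blocks $Z_1,\dots,Z_4$, conformally with $X_1$. For $i\le3$, let $Z_i'$ denote the first $N$ rows of $Z_i$, and $Z_i''$ the last $r$. Set $\Xi=W^{1/2}[Z_1',Z_2']$ and $\Omega=Z_3'$.

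The first $N$ rows of $\Theta$ are $\Xi+\sqrt\gamma\,[\Omega,\Omega]$. The first $N$ rows of $\bar Wx_t$ are therefore produced by one step of the experiment. If the coefficient vector required at this step depends linearly on the earlier ones, the product is already known, and we make any admissible step instead.

The last $r$ rows of $\Theta$ are $\sqrt\gamma\,[Z_3'',Z_3'']$, and those of $\bar Wx_t$ vanish. Their only effect on the Gram matrix of \eqref{eq:list} is to add
\[
\Delta=\gamma\,[Z_3'',Z_3'']^\top[Z_3'',Z_3'']
\]
to its leading block. This is exactly the effect of replacing $\Xi^\top\Xi$ by $\Xi^\top\Xi+\Delta$ in the experiment. The matrix $\Delta$ is independent of $(W,\Xi,\Omega)$, and it is zero when $r=0$. By \eqref{eq:gauss}, $\|\Delta\|\le C\gamma(r+k)$ with probability at least $0.99$. For a suitable $c_0$, this bound implies $N\|\Delta\|^2\le10^{-5}$.

\emph{The matrix $Z^\top Z$.} It is the sum of $\sum_{i\le3}Z_i^\top Z_i$ and an independent $k\times k$ Wishart matrix with $n-3(N+r)$ degrees of freedom. Let $n\to\infty$. After centering by $nI$ and scaling by $n^{-1/2}$, the density of this Wishart matrix converges to a Gaussian density, and any fixed shift tends to zero. By Scheff\'e's lemma and dominated convergence, we may replace $Z^\top Z$ by an independent Wishart matrix with $n$ degrees of freedom, at a total variation cost of at most $0.01$ for large $n$. This holds both for $r$ and for $0$. The replacement becomes part of the auxiliary randomness. We define the simulation arbitrarily on inconsistent inputs.

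Given the auxiliary randomness, both cases are now simulated by the same strategy, under $\mathcal P_\Delta$ and $\mathcal P_0$ respectively. By Lemma~\ref{lem:game}, the total variation distance is at most $0.07+0.01+0.02=0.1$. \qed

\section{Proofs of the optimality results}

\subsection{Scaling the hard problems}\label{app:scale}

Let $k\ge C$, $\kappa\ge Ck^4$ and $T\ge1$. Set
\[
a=\lceil k+T/k\rceil,\qquad N=10^5ak,\qquad w=N/a^2=10^{10}k^2/N .
\]
Then $a\le2(T+k)$ and $N\ge k^2+T\ge k\sqrt{T+k}$. By \eqref{eq:iw}, there is an absolute constant $C_1$ such that the event
\[
\mathcal E=\{\|W\|\le C_1w,\ \ \tr W\le C_1aw\}
\]
has probability at least $0.99$. The same tail bounds, with the Cauchy--Schwarz inequality, give
\begin{equation}\label{eq:W3}
\E\tr(W^3)\le\E\big[\|W\|^2\tr W\big]\le Caw^3 .
\end{equation}
Define
\[
\alpha=\frac\kappa{4C_1w},\qquad\alpha'=\frac T{8C_1w(T+k)},\qquad\lambda=\frac T{4N}\le\frac14,
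\]
and let $\gamma>0$ solve $\alpha'(\gamma+\alpha\gamma^2)=\lambda$. Then
\[
\gamma^2\le\frac\lambda{\alpha\alpha'}=\frac{8C_1^2w^2(T+k)}{N\kappa}.
\]
This implies $\gamma\le C_1w$ and $\gamma\sqrt N\le C/(N\varepsilon_*)$. Moreover, $N\varepsilon_*/k\ge\sqrt\kappa/k^2$, which is as large as we please. Hence there is an absolute constant $c_1\in(0,1]$ such that Proposition~\ref{prop:hard} applies whenever
\begin{equation}\label{eq:r}
r\le c_1N\varepsilon_* .
\end{equation}

We take $H=\alpha'H^{(r)}$ and $Q=I+\alpha Q^{(r)}$. Matvecs with these matrices are equivalent to matvecs with $H^{(r)}$ and $Q^{(r)}$. By \eqref{eq:XX}, the nonzero eigenvalues of $HQ$ are those of
\begin{equation}\label{eq:spec}
\alpha'X_1^\top(I+\alpha X_2X_2^\top)X_1=\lambda I+\alpha'\bar W .
\end{equation}
On $\mathcal E$ it follows that
\begin{equation}\label{eq:class}
I\preceq Q\preceq\kappa I,\qquad\|H_Q\|\le\tfrac38,\qquad r\lambda\le\tau\le\tfrac12T+r\lambda .
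\end{equation}
To make $H$ positive definite, add $\zeta I$ to it for a known $\zeta>0$. This gives the algorithm no information. On $\mathcal E$ it changes $\tau$, $\ell$ and $\|H_Q\|$ by at most $n\kappa\zeta$. We take $\zeta$ small enough for this to be negligible and omit it from the notation.

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\emph{Upper bound.} If $\varepsilon_*\ge1$, return $0$. Otherwise apply Theorem~\ref{thm:upper} with $\beta=1$ and with $\lfloor k/C\rfloor$ in place of $k$. The result follows from $T\min\{1,T/k\}\le2T^2/(T+k)$ and $L\le C\log\kappa$.

\emph{Lower bound.} Take $r=\lfloor c_1N\min\{1,\varepsilon_*\}\rfloor$, which is positive after adjusting $c_1$ or enlarging $C$. By \eqref{eq:class}, on $\mathcal E$ the inputs for $r$ and for $0$ both belong to the class.

Let $\varphi(x)=x$ or $\varphi(x)=\log(1+x)$, according to the quantity being estimated. By \eqref{eq:spec}, this quantity equals $\Sigma$ in the case $0$ and $\Sigma+r\varphi(\lambda)$ in the case $r$, where
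\[
\Sigma=\tr\varphi(\lambda I+\alpha'W).
\]
The gap satisfies $r\varphi(\lambda)\ge cT\min\{1,\varepsilon_*\}$.

As a function of the Gaussian matrix $K$, the variable $\Sigma$ is smooth off the rank-deficient matrices, which have codimension $a+1$. Its gradient is $-2\alpha'KW^2\varphi'(\lambda I+\alpha'W)$, whose squared Frobenius norm is at most $4\alpha'^2\tr(W^3)$. The Gaussian Poincar\'e inequality and \eqref{eq:W3} give
\[
\sqrt{\operatorname{Var}\Sigma}\le C\alpha'w\sqrt a\le\frac{CT}{\sqrt{T+k}}.
\]
The ratio of this bound to the gap is at most $C\max\{k^{-1/2},k^2/\sqrt\kappa\}$. If the constants in the hypothesis are large enough, then $|\Sigma-\E\Sigma|<r\varphi(\lambda)/5$ with probability at least $0.99$.

Suppose that an algorithm guarantees error at most $r\varphi(\lambda)/4$. Compare its output with $\E\Sigma+r\varphi(\lambda)/2$. In each of the two cases, this test is correct with probability at least $2/3-0.02$. The total variation distance between the outputs is then at least $1/3-0.04$, which contradicts Proposition~\ref{prop:hard}. \qed

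\subsection{Proof of Theorem~\ref{thm:relative}}\label{app:relative}

(a) With $\beta=\infty$, Theorem~\ref{thm:upper} bounds the squared relative error by $C(\kappa/k^5+L\kappa^{1/4}/k^2)$. This is at most $\varepsilon^2$ for $k$ of the stated order. For $\ell$, use \eqref{eq:logred} with $m=\lceil\log_2(4/\varepsilon)\rceil$, and estimate $\tr(\widetilde HQ)$ to relative error $\varepsilon/4$.

(b) We first record a separation by a constant factor. Suppose that $k\ge C$ and $\kappa\ge Ck^5$. In Appendix~\ref{app:scale}, take $T=k$ and $r=128N$. Then \eqref{eq:r} holds. By \eqref{eq:class}, on $\mathcal E$,
\begin{equation}\label{eq:sep}
\tau\le T\ \text{ in the case }0,\qquad\tau\ge32T\ \text{ in the case }r,
\end{equation}
and $H_Q\preceq I$ in both cases. An estimate of $\tau$ or $\ell$ with relative error $1/2$ would distinguish the two cases, contrary to Proposition~\ref{prop:hard}. This proves (b) when $\varepsilon$ is at least any given absolute constant.

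For smaller $\varepsilon$, let $k=\lfloor c(\kappa/\varepsilon^2)^{1/5}\rfloor$. Since $\varepsilon\ge\kappa^{-1/8}$, we have $\kappa\ge Ck^4$. Apply Theorem~\ref{thm:minimax} with $T=1$. On that class, relative error $\varepsilon$ implies absolute error at most $\varepsilon$. The theorem shows that the absolute error is at least $c'\min\{1,\sqrt{\kappa/(2k^5)}\}$, which exceeds $\varepsilon$ when $c$ and $\varepsilon$ are small enough.

In both arguments, bounded values of $k$ are covered by decreasing $c$, because at least one matvec is always necessary. Finally, if $\varepsilon\ge\kappa^{-1/9}$, the second term in (a) is at most $C\kappa^{-1/120}\sqrt{\log(2\kappa)}$ times the first. \qed

\subsection{Proof of Corollary~\ref{cor:EB}}\label{app:EB}

Let $b=Q^{1/2}g$, so that $\|b\|^2=g^\top Qg$ can be computed with a constant number of matvecs. Differentiating \eqref{eq:F} gives
\[
2\F'(\theta)=\tr\big(H_Q(I+\theta H_Q)^{-1}\big)-b^\top(I+\theta H_Q)^{-2}b .
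\]
For $H_Q\preceq I$ and $\theta\in[0,1]$, it follows that
\begin{equation}\label{eq:der}
\tfrac12\tau-\|b\|^2\le2\F'(\theta)\le\tau-\tfrac14\|b\|^2 .
\end{equation}

\emph{Lower bound.} Use the two cases in \eqref{eq:sep}, with $A=I$ and $R^{-1}=H$. With two matvecs, we can rescale a fixed nonzero vector to obtain data $d$ with $\|b\|^2=8T$. By \eqref{eq:der}, $\F'\le-\tau/2$ on $[0,1]$ in the case $0$, and $\F'\ge\tau/8$ on $[0,1]$ in the case $r$.

An admissible $\hat\theta$ therefore satisfies $\hat\theta\ge1-2\varepsilon\ge0.9$ in the first case and $\hat\theta\le8\varepsilon\le0.4$ in the second. Either $\hat\theta$ or the direction of monotonicity identifies the case. By Proposition~\ref{prop:hard}, this requires $c\kappa^{1/5}$ matvecs.

\emph{Upper bound.} Compute an estimate $\hat\tau$ with relative error $1/2$. If $\|b\|^2\ge8\hat\tau$, then $\F'\le0$ by \eqref{eq:der}, and we return $\hat\theta=1$. Otherwise $\|b\|^2\le12\tau$, so $|\F'|\le6\tau$.

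In the latter case, evaluate $\F$ to within $\varepsilon\tau/4$ on a grid of spacing at most $\varepsilon/12$, and return the best grid point. For the log-determinant, use Theorem~\ref{thm:relative}(a). For the quadratic term, use \eqref{eq:psi} with $m=O(\log(1/\varepsilon))$. Taking medians of independent runs makes all the estimates valid simultaneously with probability at least $2/3$. For fixed $\varepsilon$, the total cost is $O(\kappa^{1/5})$. \qed

\end{document}
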